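# Verify, but Keep Listening: The Cost of Goal Search under Noisy Shaped Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen meta-reinforcement-learning policy can adapt to a new goal by running stored training codes until one succeeds. The analysis of VeriCode leaves open how much a saturating reward can guide this search. We answer the question in a model with fixed dimension $d$, a goal in a cube of side $R$ success radii, and a code library that covers space. Each probe returns a known nonincreasing function of the distance to the goal, plus independent Gaussian noise.

For every such function, we determine the minimax expected number of probes until success, up to constant factors and an additive $O(\log R)$. The additive term disappears when the reward's range is at most the noise level. A fixed reward that vanishes at infinity beats blind search by more than a constant factor exactly when it is not square-integrable.

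When the range is at most the noise level and the reward is constant beyond distance $2dR$, we also determine the order of the best cost for procedures that, like VeriCode, explore once and then verify. That order is never below $R^{d/(d+1)}$, even for rewards on which adaptive search needs only order $\log R$ probes.

## 1 Introduction

Context-based offline meta-reinforcement learning leaves an agent with a frozen policy and a library of training codes. VeriCode (Anonymous, 2026) adapts by running a fixed spread of these codes, inferring candidates from the rewards, and testing the candidates in the new task. Its theory quantifies what exploration reveals when the goal reward is quadratic. For a shaped reward $\phi(\|h-g\|)$, with hand position $h$ and goal $g$, its Appendix C.4 proves identifiability and leaves a quantitative bound open. Its conclusion adds that large libraries will call for some form of staged search.

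One could sharpen the analysis of a particular selector. We ask what *any* procedure must pay. We grant the agent the exact reward shape and a library containing a working code, and we treat the decoder's Gaussian width as real observation noise.

The answer is a sum over length scales (Theorem 1). To halve its uncertainty about the goal, the agent can sweep blindly, listen for the reward near the goal, or locate a distant drop in the reward. It pays for the cheapest of the three at each scale. Up to constant factors and an additive $O(\log R)$, no procedure does better.

We then examine VeriCode's two-stage design. Proposition 1 supplies the missing excitation bound for saturating rewards and shows that no exploration distribution improves its worst-case order. Theorem 2 gives the cost of the best explore-then-verify procedure when the reward saturates and its range is at most the noise level. The gap between the two theorems can be exponential, and a better encoder or decoder cannot close it.

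Several ingredients are classical, including successive elimination, backtracking in noisy search, and comparison with a goal-free reference experiment. We add two arguments. On the lower side, we split each probe's cost among scales, so that the single-scale bounds add. On the upper side, we pool weak evidence from many radii without losing a logarithm. At the critical reward tail, that logarithm is the entire gain over blind search.

## 2 Related work

**Search with distance-dependent rewards.** Kleinberg et al. (2019) study bandits whose reward is a known nonincreasing function of the distance to a hidden target, and bound regret by zooming. Rolf et al. (2018) locate emitters by successive elimination. The closest work in aim is that of Rajaraman et al. (2024), who bound the initial search cost for a nonlinear function of an inner product in high dimension. The general upper and lower bounds of Foster et al. (2021) differ by an estimation term such as the logarithm of the number of models. We know of no earlier constant-factor characterisation for arbitrary monotone radial rewards.

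**Elimination, noisy search and guessing.** A reward with a single step combines best-arm identification (Even-Dar et al., 2006) with noisy binary search (Feige et al., 1994). Our cascade takes its geometric thinning from median elimination and distilled sensing (Haupt et al., 2011), and its backtracking from Feige et al. Averaging against a reference experiment follows Auer et al. (2002). Verification from an ordered list is a guessing problem in the sense of Arıkan (1996).

## 3 Anatomy of the search cost

We first fix the model, then define the information available at one scale, and then state the theorem.

**Model.** The goal $g$ lies in $G=[0,R]^d$, where $R=2^L$ for an integer $L\ge1$. A *probe* at $x$ succeeds if $\|x-g\|\le1$, and returns the reading

$$Y=\phi(\|x-g\|)+Z,\qquad Z\sim\mathcal N(0,1),$$

with fresh noise. The shape $\phi:[0,\infty)\to\mathbb R$ is known and nonincreasing, and need not be continuous. Rewards are thus measured in units of the noise level. Let $N$ be the index of the first success, and define

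$$T:=\inf_{\text{procedures}}\ \sup_{g\in G}\mathbb E_gN,$$

over all randomised adaptive procedures.

The *library* is a set of available positions with one within $1/2$ of every point of $\mathbb R^d$. A lattice library has order $R^d$ codes over $G$, which is the cost of blind search. Our upper bounds use only library positions. Our lower bounds allow arbitrary positions, so they also cover encoder codes. An episode with $H$ readings counts as $H$ probes.

The symbols $\lesssim$ and $\asymp$ hide constants depending only on $d$, unless stated otherwise.

**Information at one scale.** Write $[a]:=\min\{1,a\}$. For $s\ge1$, set

$$I_{\rm near}(s):=\frac d{s^d}\int_0^s[\phi(t)-\phi(s)]^2t^{d-1}dt,\qquad I_{\rm far}(s):=\sup_{t\ge s}[\phi(t)-\phi(t+s)]^2,$$

$$I(s):=\max\{s^{-d},\,I_{\rm near}(s),\,I_{\rm far}(s)\},\qquad S:=\sum_{j=0}^L\frac1{I(2^j)}.$$

The three terms measure the chance of a blind hit, the average signal within distance $s$ of the goal, and the strongest signal available farther away.

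**Theorem 1 (Cost of adaptive search).** *For every nonincreasing $\phi$,*

$$T\lesssim S\lesssim T+\log R.$$

*If $\sup\phi-\inf\phi\le1$, then $T\asymp S$.*

*Proof idea.* A reference experiment shows that scale $s$ costs order $1/I(s)$ when $I(s)$ is small. This alone gives the largest summand, because one probe may serve many scales. We assign each probe a weight at each scale. Monotonicity of $\phi$ implies that, until a scale is resolved, a probe's weight at much finer scales is on average a small fraction of its weight there. The differences of these weights divide the probe's unit cost among the scales (Appendix A). Section 5 gives the matching procedure.

## 4 Diagnosis: where explore-then-verify loses

Call $\phi$ *saturating* if it is constant on $[2dR,\infty)$. This places no restriction on rewards at positions inside $G$. Define

$$D(s):=\int_0^\infty\big(\phi(t)-\phi(t+s)\big)^2t^{d-1}dt,\qquad r_g(x):=\phi(\|x-g\|),$$

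and let $W:=[-2dR,(2d+1)R]^d$.

**Proposition 1 (Best possible excitation).** *Let $\phi$ be nonincreasing and saturating. If $\nu$ is uniform on $W$, then for all $g,g'\in G$,*

$$\mathbb E_\nu(r_g-r_{g'})^2\asymp R^{-d}D(\|g-g'\|).$$

*For every distribution $\nu$ and every $s\le R/2$, some $g,g'\in G$ at distance $s$ satisfy $\mathbb E_\nu(r_g-r_{g'})^2\lesssim R^{-d}D(s)$.*

This is the residual for which Anonymous (2026, Appendix C.4) seeks a bound. The statement involves no observation noise.

Verification can repair an uncertain inference, so the residual does not yet determine the cost. An *explore-then-verify* procedure chooses a finite list of probes, possibly at random, before seeing any reading. From their readings it computes a second list, which it runs until success. VeriCode has this form when dynamics are shared and the goal is absent from the observation, except that it truncates the second list. Let $T_{\rm ev}$ be the minimax expected value of $N$ over this class.

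**Theorem 2 (Cost of explore-then-verify).** *Let $\phi$ be nonincreasing and saturating, with $\sup\phi-\inf\phi\le1$. Then*

$$T_{\rm ev}\asymp F:=\inf_{m\ge1}\Big\{m+\int_0^Re^{-mD(s)/R^d}\,s^{d-1}ds\Big\}.$$

The first term pays for exploration. The second counts the wrong candidates that exploration leaves ahead of a working one. The proofs are in Appendix B.

**Fixed budgets.** Suppose a procedure uses at most $B$ probes, including a run of its committed code, and succeeds with probability at least $1/2$ for every goal. Restarting it shows that $B\ge T/2$. If it is explore-then-verify, then $B\gtrsim T_{\rm ev}/\log R$. To see this, run $dL$ independent copies with all exploration first, and finish with a blind sweep, which is needed with probability at most $R^{-d}$.

## 5 Cascade search: thin the candidates and zoom in

**The procedure.** Put $K:=6\sqrt d$. The routine $\mathrm{Locate}(z,s)$ examines the ball $B(z,Ks)$ and returns either a new centre or *fail*. It has three forms, one for each term of $I(s)$.

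- *Sweep:* probe a net of the ball.
- *Far test:* surround each candidate centre with probes at a radius where the reward drops sharply.
- *Cascade:* divide the nearby signal into annuli carrying $1/2,1/4,\ldots$ of its energy, from the outside inward. Test candidates with the outer annulus, then sample more densely around the survivors using the next one.

In the cascade, the surviving volume shrinks faster than the sampling density grows. All stages together therefore cost a constant multiple of the first.

**Proposition 2 (One halving step).** *For every nonincreasing $\phi$, centre $z$, scale $s\ge1$ and goal $g$, $\mathrm{Locate}(z,s)$ uses $O(1/I(s))$ probes in expectation. The probability that it returns a point farther than $Ks/2$ from $g$ is at most $1/8$. If $\|z-g\|\le Ks$, the probability that it returns* fail *without a successful probe is at most $1/8$. At $s=1$ it never returns a point.*

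The call $\mathrm{Search}(z,j)$ runs $\mathrm{Locate}(z,2^j)$ repeatedly. On *fail* it returns to its caller. On receiving $z'$ it calls $\mathrm{Search}(z',j-1)$ and then repeats. The agent calls $\mathrm{Search}(z_0,L)$ repeatedly, with $z_0$ the centre of $G$, and stops at the first success. Appendix C shows that Locate runs at most four times per scale in expectation.

## 6 Examples

**When shaping beats blind search.**

**Corollary 1.** *Fix a nonincreasing $\phi$ with $\phi(t)\to0$, and let $R\to\infty$. If $\int_0^\infty\phi(t)^2t^{d-1}dt<\infty$, then $T\asymp R^d$, with constants depending also on $\phi$. Otherwise $T=o(R^d)$.*

In three dimensions, a Gaussian or inverse-square tail of fixed width therefore saves at most a constant factor, although it identifies the goal without noise.

**When continued inference matters.**

**Corollary 2.** *Every $\phi$ in Theorem 2 has $T_{\rm ev}\gtrsim R^{d/(d+1)}$. For $\phi(t)=\mathbf 1\{t\le R\}$, we have $T_{\rm ev}\asymp R^{d/(d+1)}$ and $T\asymp\log R$.*

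**Corollary 3.** *For $\phi(t)=(1+\min\{t,2dR\})^{-\alpha}$ and large $R$, the costs have the following orders, with constants depending on $d$ and $\alpha$.*

| Tail exponent | Adaptive, $T$ | Explore-then-verify, $T_{\rm ev}$ |
|---|---|---|
| $0<\alpha<d/2-1$ | $R^{2\alpha}$ | $R^{2d(1+\alpha)/(d+2)}$ |
| $\max\{0,d/2-1\}<\alpha<d/2$ | $R^{2\alpha}$ | $R^{d^2/(2d-2\alpha)}$ |
| $\alpha=d/2$ | $R^d/\log R$ | $R^d\log\log R/\log R$ |
| $\alpha>d/2$ | $R^d$ | $R^d$ |

The gap is polynomial in the first two rows. Appendix D contains the calculations.

## 7 Limitations and conclusion

Theorems 1 and 2 assume independent Gaussian noise, whereas the main experiments of Anonymous (2026) use a deterministic harness. Our upper bounds assume a known reward shape and a library covering the goal region and its surroundings, and they do not charge for travel. Constants may grow quickly with dimension. We report no experiments and make no prediction for a library of twenty codes.

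Within this model, the results separate two limits on test-time adaptation. When a fixed reward has a square-integrable tail, every procedure is within a constant factor of blind search. When the reward is informative over long distances, a single round of inference can be the bottleneck, and the agent should keep using rewards to choose its next probe.

## A Proofs for Section 3: the lower bound

### A.1 Conventions

The letters $C$ and $c$ denote positive constants depending only on $d$. We use two elementary facts.

**Shells.** If $g$ is uniform in a cube of side $\ell$, then for all $x,r,h$,

$$\Pr\big(\big|\|x-g\|-r\big|\le h\big)\le4dh/\ell.\tag{1}$$

The part of a sphere inside the cube lies on the boundary of a convex subset of the cube, so its area is at most $2d\ell^{d-1}$. Integrating over the radius gives (1).

**Mean shifts.** Let $P_0$ and $P'$ be laws of adaptive sequences of unit-variance Gaussian readings. Suppose their conditional means differ by predictable amounts $b_k$, with $\sum_kb_k^2\le1$ on every path. Then

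$$P'(A)\ge P_0(A)^2/e\quad\text{for every event }A.\tag{2}$$

Indeed, under $P'$ the squared likelihood ratio $(dP_0/dP')^2$ up to any time is a mean-one exponential martingale multiplied by $\exp(\sum b_k^2)$. The ratio therefore converges in $L^2$, with second moment at most $e$. Cauchy–Schwarz gives (2).

Throughout this appendix, $g$ is uniform on $G$. We condition on the procedure's random seed and assume $\mathbb EN<\infty$.

### A.2 Choosing the levels

Write $s_j=2^j$ and $c_j=1/I(s_j)$. A constant $C_0>1$ and an integer $M$, both depending only on $d$, will be fixed below.

Call $j$ a *record* if $2^jc_j\ge2^ic_i$ for all $i<j$. If $i\le j$ is the latest record, then $c_j\le2^{i-j}c_i$. Hence the records with $c_i\ge C_0$ carry at least half of $\sum_{j:c_j\ge C_0}c_j$. Keep their heaviest residue class modulo $M$, and call it $\mathcal J$. Then

$$\sum_{j\in\mathcal J}c_j\ge\frac1{2M}\sum_{j:c_j\ge C_0}c_j,\qquad \frac{c_i}{c_j}\le2^{j-i}\quad(i<j,\ i,j\in\mathcal J).\tag{3}$$

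### A.3 Weights

Let $a$ be the largest power of two not exceeding $1/(2\sqrt d)$. Let $Q_j$ be the dyadic cube of side $as_j$ containing $g$. Its diameter is at most $s_j/2$.

For $j\in\mathcal J$ and a probe $x$, put $t_j=\operatorname{dist}(x,Q_j)$ and

$$w_j(x)=\begin{cases}1,&t_j<s_j,\\ \sqrt{c_j}\,\big(\phi(t_j)-\phi(t_j+s_j)\big),&t_j\ge s_j.\end{cases}$$

Since $I_{\rm far}(s_j)\le1/c_j<1$, this weight lies in $[0,1]$. It depends on $g$ only through $Q_j$. Let $v_j(x)=\max_{i\in\mathcal J,\,i<j}w_i(x)$, where an empty maximum is zero.

**Lemma A (Finer levels receive little weight).** *If $M$ and $C_0$ are large enough, then $\mathbb E(v_j(x)\mid Q_j)\le w_j(x)/16$ for every fixed $x$ and every $j\in\mathcal J$.*

*Proof.* For a height $y$, let $\varrho_y=\sup\{t:\phi(t)>y\}$. If $\phi(t_i+s_i)\le y<\phi(t_i)$, then both $\varrho_y$ and $\|x-g\|$ lie in $[t_i,t_i+s_i]$. By (1), this has probability at most $C2^{i-j}$ given $Q_j$. Integrating over $y$ shows that, for any $0\le p\le p'$ determined by $x$ and $Q_j$,

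$$\mathbb E\Big(\big(\phi(t_i)-\phi(t_i+s_i)\big)\mathbf 1\{p\le t_i,\ t_i+s_i\le p'\}\,\Big|\,Q_j\Big)\le C2^{i-j}\big(\phi(p)-\phi(p')\big).\tag{4}$$

*Case $t_j\ge s_j$.* For $i<j$ we have $t_i\ge t_j\ge s_i$ and $t_i+s_i\le t_j+s_j$. By (4) and (3),

$$\mathbb E(w_i\mid Q_j)\le C2^{i-j}\sqrt{c_i/c_j}\;w_j\le C2^{(i-j)/2}w_j.$$

Summing over $i\le j-M$ gives $\mathbb E(v_j\mid Q_j)\le C2^{-M/2}w_j$.

*Case $t_j<s_j$.* Here $w_j=1$. Take $q\in(0,1)$ and $\rho=q^{1/d}s_j$, and require $C_0>1/q$ and $2^{-M}\le q^{1/d}$. Monotonicity gives

$$q\,[\phi(\rho)-\phi(s_j)]^2\le I_{\rm near}(s_j)\le1/c_j<q.$$

The truncation is therefore inactive. Adding $\phi(s_j)-\phi(2s_j)\le c_j^{-1/2}$ gives $\phi(\rho)-\phi(2s_j)\le2(qc_j)^{-1/2}$.

The event $\|x-g\|\le2\rho$ has conditional probability at most $Cq$. Outside it, every finer level $i\in\mathcal J$ satisfies $t_i\ge\rho\ge s_i$ and $t_i+s_i\le2s_j$. Applying (4) and (3) again,

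$$\mathbb E(v_j\mid Q_j)\le Cq+Cq^{-1/2}2^{-M/2}.$$

Choose $q$ small, then $M$ and $C_0$ large. ∎

### A.4 The cost of one level

Charge level $j$ the amount $u_j(x)=(w_j(x)-v_j(x))_+$ for a probe at $x$. These are the increments of a running maximum of numbers in $[0,1]$, so

$$\sum_{j\in\mathcal J}u_j(x)\le1.\tag{5}$$

**Lemma B.** *If $C_0$ is large enough, the probes $x_1,x_2,\ldots$ satisfy $\mathbb E\sum_{k\le N}u_j(x_k)\gtrsim c_j$ for every $j\in\mathcal J$.*

*Proof.* Condition on $Q_j$. Under the reference law $P_0$, no probe succeeds and the reading at $x$ has mean $\mu_0(x)=\phi(\max\{t_j,s_j\})$. The probes are then independent of $g$. Define

$$\Delta(x,g)=\begin{cases}1,&\|x-g\|\le1,\\ \big[\,|r_g(x)-\mu_0(x)|\,\big]^2,&\text{otherwise}.\end{cases}$$

If $t_j\ge s_j$, then success is impossible, since $s_j^d\ge c_j>1$, and $\Delta\le w_j^2/c_j$. If $t_j<s_j$, split according to whether $\|x-g\|$ lies in $[0,1]$, $(1,s_j]$ or $(s_j,2s_j]$. The contributions to the mean of $\Delta$ are at most $Cs_j^{-d}$, $CI_{\rm near}(s_j)$ and $I_{\rm far}(s_j)$. In both cases,

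$$\mathbb E(\Delta(x,g)\mid Q_j)\le C_1w_j(x)/c_j\tag{6}$$

for a constant $C_1$ depending only on $d$.

Set $\delta=1/(8C_1)$ and require $C_0\ge1/\delta$. Let $\tau\le\infty$ be the first time that the accumulated weight $\sum_k w_j(x_k)$ reaches $\delta c_j$. The weight accumulated through $\tau$ is at most $2\delta c_j$. Consider the event

$$A_g=\Big\{\sum_{k\le\tau}\Delta(x_k,g)<1,\quad\sum_{k\le\tau}v_j(x_k)\le\delta c_j/2\Big\}.$$

By (6), Lemma A and Markov's inequality, each condition fails with probability at most $1/4$ under $P_0$, averaged over $g$. The average of $P_0(A_g)$ is thus at least $1/2$.

Define a law $P'_g$ that also reports no success. At step $k$ it uses the true mean $r_g(x_k)$ if $k\le\tau$ and $\sum_{l\le k}\Delta(x_l,g)<1$. Otherwise it uses $\mu_0(x_k)$. Its shifts from $P_0$ are predictable, and their squares sum to at most one. By (2) and Jensen's inequality, the average of $P'_g(A_g)$ is at least $1/(4e)$.

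Couple $P'_g$ with the true experiment by using the same noise. On $A_g$ the two agree through time $\tau$, and no probe through $\tau$ succeeds. Since $N$ is almost surely finite, $\tau<N$ on this event, and

$$\sum_{k\le N}u_j(x_k)\ge\sum_{k\le\tau}\big(w_j(x_k)-v_j(x_k)\big)\ge\delta c_j/2.$$

The expected charge is therefore at least $\delta c_j/(8e)$. ∎

### A.5 Completing the lower bound

Lemma B, (5) and (3) give

$$T\gtrsim\sum_{j:c_j\ge C_0}c_j.\tag{7}$$

The other levels contribute at most $C_0(L+1)$ to $S$. Hence $S\lesssim T+\log R$.

Now suppose the range of $\phi$ is at most one, and let $k=\lceil\sqrt{C_0}\rceil$. A reading for $\phi$ can be simulated from $k^2$ readings for $\phi/k$, so $T(\phi/k)\le k^2T(\phi)$. The level costs of $\phi/k$ are at least $c_j$, and also at least $\min\{2^{jd},k^2\}$. Applying (7) to $\phi/k$ therefore covers every level with $2^{jd}\ge C_0$. The remaining levels contribute at most $2C_0$ to $S$, and $T\ge1$. Thus $S\lesssim T$. ∎

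## B Proofs for Section 4

### B.1 Proof of Proposition 1

The function $D$ is nondecreasing. Also $D(2s)\le4D(s)$, by splitting each increment in two and using $t^{d-1}\le(t+s)^{d-1}$. We claim that

$$\int_{\mathbb R^d}(r_g-r_{g'})^2dx\asymp D(s),\qquad s=\|g-g'\|.\tag{8}$$

If the nearer goal is at distance $t$ from $x$, the other is at distance at most $t+s$. Polar integration around each goal gives the upper bound.

For the lower bound, use the cone

$$\Gamma(g,g')=\{x:\langle x-g,\,g-g'\rangle\ge s\|x-g\|/2\}.$$

It occupies a fixed fraction of directions, and its points satisfy $\|x-g'\|\ge\|x-g\|+s/2$. Its contribution is at least $cD(s/2)\ge cD(s)/4$.

For saturating $\phi$, the integrand in (8) vanishes outside $W$, which proves the first claim. For the second, let $g$ be uniform on $[0,R/2]^d$ and fix $v\in[0,R/2]^d$. By (8), every $x$ satisfies

$$\mathbb E\big(r_g(x)-r_{g+v}(x)\big)^2\le CR^{-d}D(\|v\|).\tag{9}$$

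Take $v=se_1$ and integrate against $\nu$. ∎

### B.2 A test

To *aim at* $x$ means to probe a library position within $1/2$ of $x$, chosen by a fixed measurable rule. Let $\mu(x)$ be the resulting mean reading. When analysing a test, we imagine completing it even if a probe succeeds.

**Lemma C.** *Aim at the points of a Poisson process of intensity $\lambda$ on a bounded region. For functions $b$ and $0\le w\le1$ on that region, set*

$$\Lambda=\sum_x\Big(w(x)\big(Y_x-b(x)\big)-\tfrac12w(x)^2\Big),\qquad p=\exp\Big(-\frac\lambda9\int w^2\Big).$$

*If $\mu\le b$ wherever $w>0$, then $\Pr(\Lambda\ge0)\le p$. If $\mu\ge b+w$ wherever $w>0$, then $\Pr(\Lambda\le0)\le p$.*

*Proof.* Given the points, each reading contributes a factor of at most $e^{-w(x)^2/8}$ to $\mathbb Ee^{\Lambda/2}$ in the first case, and to $\mathbb Ee^{-\Lambda/2}$ in the second. The Poisson product formula gives $\exp(-\lambda\int(1-e^{-w^2/8}))\le p$. Apply Markov's inequality. ∎

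### B.3 Theorem 2: lower bound

Fix the random seed, and hence the $m$ exploration probes. Their readings determine the entire sequence that the procedure would follow in the absence of success. For any $g'$, let $N(g')$ be the first index in that sequence within distance one of $g'$. Under goal $g$, the true cost is $N(g)$.

The set $\{g':N(g')\le N(g)\}$ is covered by $N(g)$ unit balls. For uniform $g$, it follows that

$$\mathbb EN\gtrsim R^{-d}\int_G\int_GP_g\big(N(g')\le N(g)\big)\,dg'\,dg,$$

where $P_g$ is the Gaussian law of all $m$ exploration readings.

The Bretagnolle–Huber inequality states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Lattimore & Szepesvári, 2020, Theorem 14.2). Pairing $(g,g')$ with $(g',g)$ gives

$$\mathbb EN\gtrsim R^{-d}\int_G\int_Ge^{-\mathrm{KL}(P_g,P_{g'})}\,dg'\,dg.$$

Restrict to $g'=g+v$ with $g,v\in[0,R/2]^d$. By (9), the divergence averaged over $g$ is at most $CmD(\|v\|)/R^d$. Jensen's inequality yields

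$$\mathbb EN\gtrsim\int_0^{R/2}e^{-CmD(s)/R^d}s^{d-1}ds\ge2^{-d}\int_0^Re^{-CmD(s)/R^d}s^{d-1}ds.$$

Any $k$ predetermined probes succeed with probability at most $Ck/R^d$, so also $\mathbb EN\gtrsim\min\{m+1,R^d\}$. If $m+1\ge R^d$, we conclude using $F\le1+R^d$. Otherwise, use $C(m+1)$ in the infimum defining $F$. ∎

### B.4 Theorem 2: upper bound

It suffices to consider $1\le m\le2R^d$. Explore with a Poisson process on $W$ of intensity $\lambda=C_2m/R^d$, at expected cost $O(m)$. The candidates are the points of $G\cap d^{-1}\mathbb Z^d$. One of them, $y_*$, lies within $1/2$ of $g$, so aiming at it succeeds.

Hold one match for each unordered pair $y,y'$. If $s=\|y-y'\|<8$, choose the winner arbitrarily. Otherwise apply Lemma C on $\Gamma(y,y')\cap W$, with $t=\|x-y\|$ and

$$b(x)=\phi(t+1+s/4),\qquad w(x)=\phi(t+1)-b(x).$$

Declare $y$ the winner if $\Lambda>0$.

If $y=y_*$, the probed position is within $t+1$ of $g$, so $\mu\ge b+w$. If $y'=y_*$, its distance is at least $t+s/2-1\ge t+1+s/4$, so $\mu\le b$. By saturation, $w$ vanishes outside $W$. Since the range of $\phi$ is at most one,

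$$\int w^2\ge c\int_2^\infty\big(\phi(t)-\phi(t+s/4)\big)^2t^{d-1}dt\ge c\big(D(s)/16-2^d\big).$$

Choose $C_2$ large and recall that $\lambda\le2C_2$. Then $y_*$ loses a match at distance $s\ge8$ with probability at most $Ce^{-mD(s)/R^d}$.

For each integer $l\ge1$, there are $O(l^{d-1})$ candidates at distance in $[l,l+1)$ from $y_*$. By monotonicity of $D$, its expected number of losses is at most

$$C+C\int_0^{\sqrt dR}e^{-mD(s)/R^d}s^{d-1}ds\lesssim1+\int_0^Re^{-mD(s)/R^d}s^{d-1}ds.$$

Verify the candidates in increasing order of losses. At most $2k+1$ candidates have $k$ or fewer losses, because any $n$ candidates average $(n-1)/2$ losses among themselves. Adding the exploration cost and minimising over $m$ gives $T_{\rm ev}\lesssim F$. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 2

**Sweep.** If $I(s)\le2^{d+1}s^{-d}$, aim at a $1/2$-net of $B(z,Ks)$ and return *fail*. This costs $O(s^d)=O(1/I(s))$ and succeeds whenever $g$ is in the ball. It covers $s\le2$, so assume $s>2$ below.

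**Far test.** Suppose $I(s)=I_{\rm far}(s)$. Choose $t\ge s$ such that $\gamma=[\phi(t)-\phi(t+s)]$ satisfies $\gamma^2\ge I(s)/2$. Take an $s/4$-net of $B(z,Ks)$ with $O(1)$ points.

For every net point $y$ and every signed coordinate vector $u$, aim repeatedly at $y+(t-s/2)u$. Accept $y$ if all $2d$ sample means exceed $\phi(t+s)+\gamma/2$. Return an accepted point, or *fail* if there is none.

With $O(\gamma^{-2})$ repetitions, every sample mean has error below $\gamma/2$, with overall probability at least $7/8$. On this event:

- If $\|y-g\|\le s/4$, all the probed positions for $y$ are within $t-s/4+1/2\le t$ of $g$. Thus $y$ is accepted.
- If $\|y-g\|>2\sqrt d\,s$, some $u$ has $\langle y-g,u\rangle>2s$. That probe is at distance at least $t+3s/2-1/2\ge t+s$ from $g$. Thus $y$ is rejected.

Both guarantees follow.

**Cascade.** In the remaining case, $I(s)=I_{\rm near}(s)>2^{d+1}s^{-d}$. Put $\psi(t)=[\phi(t)-\phi(s)]$ for $t\le s$. Then

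$$\mathcal E:=\int_2^s\psi(t)^2t^{d-1}dt\ge s^dI(s)/(2d).$$

Choose radii $s=\rho_0>\rho_1>\cdots>2$ with

$$\int_{\rho_k}^{\rho_{k-1}}\psi(t)^2t^{d-1}dt=2^{-k}\mathcal E.$$

Let $X_k$ be the part of a cubic lattice of covering radius $\rho_k/4$ that lies in $B(z,(K+1)s)$. It has $O((s/\rho_k)^d)$ points. Stage 1 tests all of $X_1$. Stage $k\ge2$ tests the points of $X_k$ within $\rho_{k-1}$ of a survivor of stage $k-1$.

To test $y$ at stage $k$, use Lemma C with $b=\phi(s)$ and

$$w(x)=\psi\big(\|x-y\|+\rho_k/2\big)\quad\text{when }\|x-y\|+\rho_k/2\le\rho_{k-1},$$

setting $w=0$ elsewhere. The point survives if $\Lambda>0$. All tests in the stage share one fresh Poisson process on the union of their supports. Polar integration gives

$$\int w^2\ge c\int_{\rho_k}^{\rho_{k-1}}\psi(t)^2(t-\rho_k/2)^{d-1}dt\ge c\,2^{-k}\mathcal E.$$

If $\|y-g\|\le\rho_k/4$, then $\mu\ge b+w$ on the support, because $\rho_k/4+1/2\le\rho_k/2$. Call $y$ *remote* if $\|y-g\|>3s$. In that case $\mu\le b$ on the support. For a constant $\eta\in(0,1/2)$, an intensity

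$$\lambda_k=Ck2^k\log(1/\eta)/\mathcal E$$

makes the error probability at most $\eta^k$ in either case, conditionally on earlier stages.

Give each stage-$k$ survivor mass $(\rho_k/s)^d$. If there are no survivors, return *fail*. If their total mass exceeds $4^{-k}$, return one uniformly at random. Otherwise continue. Since $\rho_k>2$, the routine stops after finitely many stages.

*Cost.* Stage 1 samples a region of volume $O(s^d)$. Stage $k+1$ samples within $2\rho_k$ of the survivors, a region of volume $O(4^{-k}s^d)$. The expected cost is

$$O\Big(\frac{s^d}{\mathcal E}\log(1/\eta)\sum_kk2^{-k}\Big)=O\big(\log(1/\eta)/I(s)\big).$$

*Wrong outputs.* The expected mass of remote survivors at stage $k$ is at most $C\eta^k$. The probability of returning one there is at most $C(4\eta)^k$. Choose $\eta$, depending only on $d$, so that these probabilities sum to at most $1/8$. Every other output is within $3s\le Ks/2$ of $g$.

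*Failure.* Suppose $g\in B(z,Ks)$, and let $y_k\in X_k$ be nearest to $g$. Then $\|y_k-g\|\le\rho_k/4$ and $\|y_k-y_{k-1}\|\le\rho_{k-1}$. So $y_k$ is tested whenever $y_{k-1}$ survives and the routine continues. The routine fails with probability at most $\sum_k\eta^k$, which is at most $1/8$ once $\eta\le1/9$. ∎

### C.2 Theorem 1: upper bound

Call $\mathrm{Search}(z,j)$ *good* if $\|z-g\|\le K2^j$. We show by induction on $j$ that, conditionally on any past:

1. every call terminates almost surely and runs Locate at its own level at most twice in expectation;
2. a good call returns without success with probability at most $1/4$.

At $j=0$, there is one sweep and both claims hold. At a higher level, a run is followed by another only if it produces a bad call, or produces a good call that returns without success. This has probability at most $1/8+1/4<1/2$, proving the first claim. Each run of a good call returns *fail* without success with probability at most $1/8$, proving the second.

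Calls at the same level occur one after another. Each good one ends the search with probability at least $3/4$, so there are at most $4/3$ good calls per level in expectation.

Let $n_j$ be the expected total number of Locate runs at level $j$. All top-level calls are good, so $n_L\le8/3$. The expected number of bad calls at level $j-1$ is at most $n_j/8$, whence

$$n_{j-1}\le2\big(4/3+n_j/8\big).$$

Thus $n_j\le4$ for every $j$. Each run has conditional expected cost $O(1/I(2^j))$, so $T\lesssim S$. ∎

## D Proofs for Section 6

**Corollary 1.** Let $A=\int_0^\infty\phi(t)^2t^{d-1}dt$. If $A<\infty$, then $I_{\rm near}(s)\le dAs^{-d}$. Monotonicity also gives $I_{\rm far}(s)\le\phi(s)^2\le dAs^{-d}$. Hence $S\asymp R^d$, and Theorem 1 applies.

If $A=\infty$, then $s^dI_{\rm near}(s)\to\infty$ by monotone convergence. So $1/I(2^j)=o(2^{jd})$ and $S=o(R^d)$. ∎

**A rule for evaluating $F$.** Suppose $D(s)\asymp\kappa s^\beta$ on $[1,R]$, with $\beta>0$ fixed, and suppose $s_*=(R^d/\kappa)^{1/(d+\beta)}$ lies in $[1,R]$. Then

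$$F\asymp s_*^d=(R^d/\kappa)^{d/(d+\beta)}.\tag{10}$$

For the upper bound, take $m=s_*^d$, so that $mD(s)/R^d\asymp(s/s_*)^\beta$ on $[1,R]$. For the lower bound, every $m\le s_*^d$ leaves the integrand's exponential factor bounded below on $[0,s_*]$. This direction needs only $D(s)\lesssim\kappa s^\beta$.

**Corollary 2.** Saturation and the bounded range give

$$D(s)\le(2dR)^{d-1}\int_0^\infty\big(\phi(t)-\phi(t+s)\big)dt\le(2dR)^{d-1}s.$$

Apply the lower bound in (10) with $\kappa=R^{d-1}$ and $\beta=1$. For the step reward, $D(s)=\int_{R-s}^Rt^{d-1}dt\asymp R^{d-1}s$, so the bound is attained. Moreover $I_{\rm far}(s)=1$ for all $s\le R$, so $S=L+1$. ∎

**Corollary 3.** Here constants may also depend on $\alpha$. For $1\le s\le R$, we have $I_{\rm far}(s)\lesssim s^{-2\alpha}$, and $\phi(t)-\phi(s)\asymp\phi(t)$ when $t\le s/2$. Therefore

$$I(s)\asymp s^{-d}\int_0^s(1+t)^{-2\alpha}t^{d-1}dt.$$

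This has order $s^{-2\alpha}$, $s^{-d}\log(2s)$ or $s^{-d}$ according as $\alpha$ is below, equal to or above $d/2$. Summing the reciprocals gives the column for $T$.

Similarly,

$$D(s)\asymp\int_0^R(1+t)^{-2\alpha}\min\{1,s/(1+t)\}^2\,t^{d-1}dt.$$

In the four rows of the table, this has order $s^2R^{d-2-2\alpha}$, $s^{d-2\alpha}$, $\log(2s)$ and $1$, respectively. Equation (10) gives the first two entries for $T_{\rm ev}$. The last follows from $T\le T_{\rm ev}\lesssim R^d$.

For $\alpha=d/2$, write $m=\lambda R^d$. The expression defining $F$ is at least

$$cR^d\big(\lambda+(2R)^{-C\lambda}\big)\gtrsim R^d\log\log R/\log R.$$

Conversely, take $\lambda$ to be a sufficiently large constant multiple of $\log\log R/\log R$. For large $R$ the integral is then $O(1+R^{d-c\lambda})=O(R^d/\log R)$, which gives the matching upper bound. ∎
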